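\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}
\newcommand{\DLD}{\mathcal D_{\mathrm{LD}}}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Cs}{\mathcal C}
\newcommand{\hQ}{\hat Q}

\title{Lower Bounds on the Inertia and Rank of Incomplete Cholesky Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Bregman log determinant (BLD) preconditioner of Bock and Andersen adds an indefinite low-rank term to a sparse approximate factorisation. Its authors suggest two improvements: making the factorisation error positive semi-definite, and reordering the matrix to lower the rank of that error. We prove lower bounds for both.

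We construct increasingly ill-conditioned matrices of order $n$ whose zero fill incomplete Cholesky factor has $O(ns)$ non-zeros and whose rank $2r$ BLD preconditioner is almost exact. Here $sr\le n/600$. Any triangular factor, in any ordering, whose error has $q$ negative eigenvalues either has $\Omega(nsr/(q+1))$ non-zeros or leaves $\Omega(n)$ preconditioned eigenvalues unbounded. Semi-definiteness can therefore raise the storage needed for a bounded condition number from $O(n^{5/3})$, the matrix included, to $\Omega(n^2)$. For $q=0$ the bound on the factor is optimal up to a constant. A dense perturbation of the example yields a lower bound on PCG iterations in exact arithmetic.

For almost every real matrix with a given graph, we also show that the rank of the zero fill error is at least the chordal vertex deletion number, whereas twice this number suffices barring breakdown. Both constants are sharp.
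\end{abstract}

{\small\textbf{\textit{Keywords---}} preconditioner, incomplete Cholesky, inertia, low-rank approximation, chordal graph.}

\section{Introduction}

We study the limits of low-rank compensation as a way of preconditioning
\[
Sx=b,
\]
where $S$ is Hermitian positive definite (HPD) of order $n$. Given a sparse triangular matrix $Q$ with $QQ^*\approx S$, write
\[
E=S-QQ^*,\qquad \tilde E=Q^{-1}EQ^{-*}.
\]
Bock and Andersen \cite{BA} use the preconditioned conjugate gradient method (PCG) with $Q(I+W)Q^*$, where $W$ is the following approximation of $\tilde E$.

\begin{definition}[\cite{BA}]
The rank $r$ BLD truncation of $\tilde E$ retains the $r$ eigenpairs whose eigenvalues $\theta$ give the largest values of $\theta-\log(1+\theta)$. With this choice of $W$, we call $Q(I+W)Q^*$ the rank $r$ BLD preconditioner.
\end{definition}

By \cite[Theorem 1]{BA}, this choice minimises
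\[
\DLD(S,P)=\tr(SP^{-1})-\log\det(SP^{-1})-n
\]
over all HPD matrices $P=Q(I+W)Q^*$ with $\rank W\le r$. Any further reduction must come from the factor, and two changes to it are proposed in \cite[Sections 5 and 7]{BA}. The first is to control the inertia of $E$, ideally so that $E\succeq0$, since a cheap Nystr\"om approximation could then replace the search for the smallest eigenvalues. The second is to choose an ordering that minimises the rank of $E$, possibly with the help of chordal completions.

Our main result concerns the first proposal. Let $n_-(X)$ be the number of negative eigenvalues of $X$. We construct a family of matrices whose zero fill incomplete Cholesky factor, or IC(0) factor, has $O(ns)$ non-zeros, and for which $\tilde E$ has numerical rank $2r$. We show that every other triangular factor $\hQ$ must satisfy
\begin{equation}\label{eq:intro}
\bigl(n_-(S-\hQ\hQ^*)+1\bigr)\nnz(\hQ)=\Omega(nsr),
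\end{equation}
unless a fixed fraction of the eigenvalues of $\hQ^{-1}S\hQ^{-*}$ grow as fast as $\kappa_2(S)$ along the family. The ordering, pattern and entries of $\hQ$ are unrestricted. In particular, the indefinite framework of \cite{BA} can be polynomially more economical than its semi-definite predecessor \cite{BA0}, whichever triangular factor the latter uses.

Section~\ref{sec:inertia} contains the construction and the proof of \eqref{eq:intro}. Section~\ref{sec:precond} derives storage bounds for preconditioners and shows when they are attained. Section~\ref{sec:pcg} treats PCG iterations. Section~\ref{sec:rank} addresses the second proposal for matrices with generic entries, and Section~\ref{sec:summary} lists what remains open.

\subsection{Related work}

Incomplete Cholesky preconditioning was analysed in \cite{MV}, and the influence of orderings was studied experimentally in \cite{DM}. Low-rank approximation of the factorisation error appears in \cite{HM}. The semi-definite case is the subject of \cite{BA0}, and Nystr\"om preconditioners are analysed in \cite{FTU}.

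Positive results are available for particular classes. Symmetric diagonally dominant M-matrices have very sparse approximate Cholesky factors with bounded preconditioned condition number \cite{LPS,KS}, and rescaling such a factor makes its error semi-definite. Sparse inverse factors that minimise the divergence are given in \cite{SKO}. Kaminetz and Webber \cite{KW} show that a partial Cholesky term can be merged into such a factor by enlarging its pattern. In the other direction, exact elimination can create quadratic fill in every ordering of a sparse graph \cite{LRT}. That combinatorial bound does not constrain approximate factors with freely chosen entries. We know of no published bound relating the sparsity of such factors to the inertia of their error.

Several of our tools are borrowed. Using expansion to exclude sparse vectors from a subspace is the principle behind expander codes \cite{SS}, and grouping columns to remove a low-rank term is familiar from matrix rigidity \cite{Fr}. One upper bound uses the discrete form of Alpert's multiwavelets \cite{Al}. Section~\ref{sec:rank} uses the first-order condition at a matrix of maximal rank, which goes back to Flanders \cite{Fl}.

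\section{Inertia problem}\label{sec:inertia}

\begin{definition}
A \emph{factor} is an invertible complex matrix that is lower triangular after some symmetric permutation of its rows and columns.
\end{definition}

Any factor has a positive semi-definite error after multiplication by a small scalar, but this generally destroys the low numerical rank of $\tilde E$. The problem is to obtain both properties at once.

Fix positive integers $s,r,N$ and a number $\eta$ such that
\begin{equation}\label{eq:params}
n=6N,\qquad sr\le\beta:=N/100,\qquad 0<\eta\le 1/4.
\end{equation}
The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Two generic sparse matrices}

For a sparsity pattern and a set $A$ of columns, let $\Nb(A)$ be the set of rows with an entry in one of those columns. Bounded-degree expander graphs \cite{HLW} provide absolute constants $d$ and $h\in(0,1]$, and a symmetric $N\times N$ pattern $\mathcal E$ with full diagonal and at most $d$ entries per column, such that
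\begin{align}
|\Nb(A)|&\ge |A|+h\min\{|A|,N-|A|\} &&\text{for all }A,\label{eq:E1}\\
|\Nb(A)|&\ge N-\beta &&\text{if }|A|\ge\beta.\label{eq:E2}
\end{align}
Property \eqref{eq:E1} is vertex expansion, and \eqref{eq:E2} follows on replacing the graph by a fixed power of itself.

We also need an $N\times N$ pattern with at most $s$ entries per column and
\begin{equation}\label{eq:E3}
|\Nb(A)|\ge \tfrac1{20}\min\{s|A|,N\}\qquad\text{for all }A.
\end{equation}
For $s=1$, take the diagonal. For $s\ge2$, let each column draw $s$ rows independently and uniformly. If $t\le N/s$ and $y=N/(st)$, the probability that some $t$ columns meet at most $st/10$ rows is at most
\[
\binom Nt\binom N{\lfloor st/10\rfloor}(10y)^{-st}
\le\bigl[esy\,(10ey)^{s/10}(10y)^{-s}\bigr]^t
\le(es\cdot0.14^s)^t\le9^{-t}.
\]
These probabilities sum to less than one. Every larger set contains $\lfloor N/s\rfloor\ge N/(2s)$ columns, so some outcome satisfies \eqref{eq:E3}.

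Let $\Gamma\in\mathbb R^{N\times N}$ have the union of this pattern and $\mathcal E$. Let $H\in\mathbb R^{N\times(N-r)}$ have the pattern of the first $N-r$ columns of $\mathcal E$. Choose all their non-zero entries jointly algebraically independent over $\mathbb Q$. Take $H$ so close to the first $N-r$ columns of the identity that
\[
C=I-HH^\top
\]
has $r$ eigenvalues equal to $1$ and all others in $[-\eta,\eta]$.

\begin{lemma}\label{lem:generic}
Let $X$ be $\Gamma$ or $H$.
\begin{enumerate}
\item[(a)] If a complex vector $x\ne0$ has support $A$, then $Xx$ vanishes on at most $|A|-1$ rows of $\Nb(A)$.
\item[(b)] Let $R$ be a set of at least $3\beta$ rows. All vectors $x$ with $\nnz(x)\le\beta$ and $(Xx)_R=0$ are supported in one common set of fewer than $\beta$ indices.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Scale $x$ so that one entry is $1$, and suppose that $Xx$ vanishes on $t$ rows of $\Nb(A)$. In each such row, one non-zero entry of $X$ is a rational function of $x$ and the other entries of that row. The entries of $X$ thus lie in a field generated by $\nnz(X)-t+|A|-1$ numbers. Algebraic independence gives $t\le|A|-1$.

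(b) Otherwise, adding supports one at a time produces a union $A$ with $\beta\le|A|\le2\beta$. A suitable linear combination $x$ of the corresponding vectors has support exactly $A$, and $(Xx)_R=0$. By \eqref{eq:E2}, $|R\cap\Nb(A)|\ge2\beta\ge|A|$, which contradicts (a).
\end{proof}

\subsection{The matrices and their incomplete factors}

For $0\le\delta\le1/2$, set
\[
G=\begin{bmatrix}I\\ \Gamma\end{bmatrix},\qquad
L=\begin{bmatrix}I&0\\ \Gamma&\delta I\end{bmatrix},\qquad
C_\delta=\begin{bmatrix}(1-\delta^2)C&0\\0&0\end{bmatrix},
\]
and define the $n\times n$ matrices
\begin{equation}\label{eq:family}
Q_\delta=\begin{bmatrix}L&0&0\\ L&L&0\\ LC_\delta&0&L\end{bmatrix},\qquad
S_\delta=\begin{bmatrix}LL^\top&LL^\top&LC_\delta L^\top\\ LL^\top&2LL^\top&0\\ LC_\delta L^\top&0&L(I+C_\delta^2)L^\top\end{bmatrix}.
\end{equation}
Direct multiplication shows that
\begin{equation}\label{eq:Etilde}
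S_\delta=Q_\delta(I+\tilde E)Q_\delta^\top,\qquad
\tilde E=-\begin{bmatrix}0&0&0\\0&0&C_\delta\\0&C_\delta&0\end{bmatrix}.
\end{equation}
Below, $K$ denotes a positive constant that may change between occurrences. It may depend on $\Gamma$ and $H$, but never on $\delta$ or on a competing factor.

\begin{proposition}\label{prop:family}
There is $\delta_0\in(0,1/2]$ such that the following hold for $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(a)] $S_\delta\succeq\delta^2I/K$, $\|S_\delta-S_0\|\le K\delta^2$ and $\delta^{-2}/K\le\kappa_2(S_\delta)\le K\delta^{-2}$.
\item[(b)] $\nnz(S_\delta)=O(ns^2)$, $\nnz(Q_\delta)=O(ns)$, and $Q_\delta$ is the IC(0) factor of $S_\delta$.
\item[(c)] If $P$ is the rank $2r$ BLD preconditioner, the spectrum of $P^{-1}S_\delta$ lies in $[1-\eta,1+\eta]$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Write $Q_\delta=Q'\Delta$, where $\Delta$ is the diagonal of $Q_\delta$. The unit triangular matrix $Q'$ and its inverse are bounded uniformly in $\delta$. The matrix $\tilde E$ has norm $1-\delta^2$ and is supported on coordinates where $\Delta$ equals $1$. Hence
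\[
S_\delta=Q'(\Delta^2+\tilde E)Q'^\top\succeq\delta^2Q'Q'^\top.
\]
The entries of $S_\delta$ are polynomials in $\delta^2$, and $S_0$ is singular and non-zero. This gives the other two claims.

(b) Both $C$ and $C^2$ have $O(N)$ non-zeros, and the columns of $L$ have $O(s)$. The two counts follow.

The IC(0) factor is the unique lower triangular matrix with positive diagonal whose pattern lies in that of $S_\delta$ and whose error vanishes on the pattern of $S_\delta$. The error of $Q_\delta$ is confined to the blocks $(2,3)$ and $(3,2)$, where $S_\delta$ is zero. It remains to compare patterns. The first $N$ columns of $LL^\top$ and $LC_\delta L^\top$ equal those of $L$ and $LC_\delta$, respectively. The diagonals of $LL^\top$ and $S_\delta$ are positive. This accounts for everything except the copy of $\Gamma$ in block $(3,3)$, where $S_\delta$ has the submatrix $\Gamma(I+(1-\delta^2)^2C^2)$. At $\delta=0$, its $(i,j)$ entry is a linear form in row $i$ of $\Gamma$, in which $\Gamma_{ij}$ has a positive coefficient. If $\Gamma_{ij}\ne0$, this entry is non-zero by algebraic independence, and it stays non-zero for small $\delta$.

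(c) By \eqref{eq:Etilde}, $\tilde E$ has the eigenvalues $\pm(1-\delta^2)$, each $r$ times, and all others lie in $[-\eta,\eta]$. Since $1-\delta^2\ge3/4$ and $\eta\le1/4$, the BLD truncation retains the former.
\end{proof}

\subsection{A lower bound for every ordering}

A factor with positive semi-definite error must have its columns close to $\Cs=\range S_0$, regarded as a subspace of $\mathbb C^n$. To describe $\Cs$, note that
\[
S_0=\mathbf G M\mathbf G^\top,\qquad \mathbf G=G\oplus G\oplus G,\qquad
M=\begin{bmatrix}I&I&C\\ I&2I&0\\ C&0&I+C^2\end{bmatrix}.
\]
Eliminating the first block of $M$ leaves $\left[\begin{smallmatrix}I&-C\\-C&I\end{smallmatrix}\right]$, so $M$ has nullity $r$. Its kernel consists of the vectors $(-2\zeta,\zeta,\zeta)$ with $H^\top\zeta=0$. Therefore
\begin{equation}\label{eq:code}
\Cs=\bigl\{z=(Gy_1,Gy_2,Gy_3):\ \pi(z):=y_2+y_3-2y_1\in\range H\bigr\}.
\end{equation}

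Call a vector \emph{light} if it has at most $hsr/100$ non-zeros. When $r$ is much larger than $s$, the columns of $S_0$ supply many light vectors in $\Cs$. The next lemma shows that every ordering nevertheless reaches a stage at which too few of them are left. For a set $T$ of coordinates, let $\Cs_T=\{z\in\Cs:z_T=0\}$.

\begin{lemma}\label{lem:prefix}
Every ordering of the $n$ coordinates has an initial segment $T$ such that the span $\mathcal L$ of the light vectors in $\Cs_T$ has codimension at least $48\beta$ in $\Cs_T$.
\end{lemma}
\begin{proof}
We first describe a light vector $z\in\Cs$ in the notation of \eqref{eq:code}. Lemma~\ref{lem:generic}(a) and \eqref{eq:E3} give
\[
\nnz(Gy_k)=\nnz(y_k)+\nnz(\Gamma y_k)\ge\tfrac1{20}\min\{s\nnz(y_k),N\},
\]
so $\nnz(y_k)\le hr/5$. Write $\pi(z)=Hx$, and let $A$ be the support of $x$. Since $N-|A|\ge r$, Lemma~\ref{lem:generic}(a) and \eqref{eq:E1} give
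\[
3hr/5\ge\nnz(Hx)\ge h\min\{|A|,r\}.
\]
Thus $|A|<r$, and
\begin{equation}\label{eq:light}
y_1,\ y_2,\ y_3\text{ and }x\text{ each have at most }\beta\text{ non-zeros.}
\end{equation}

As $T$ grows, $\dim\pi(\Cs_T)$ falls from $N-r$ to $0$ in steps of at most one. Choose $T$ so that it equals $\lfloor N/2\rfloor$. Each of the three blocks of coordinates has $N$ upper rows, which carry $y_k$, and $N$ lower rows, which carry $\Gamma y_k$. Call a block \emph{saturated} if at least $3\beta$ of its lower rows lie in $T$. Call $i\in\{1,\dots,N\}$ \emph{open} if some unsaturated block has its $i$th upper row outside $T$.

Suppose there are $p$ open indices, and choose one such row for each. The triples $(y_1,y_2,y_3)$ supported on the chosen rows form a space of dimension $p$, on which $y\mapsto y_2+y_3-2y_1$ is injective. For these triples, the condition $\mathbf Gy\in\Cs_T$ amounts to at most $9\beta$ equations from lower rows and $r$ equations from \eqref{eq:code}. Hence $p-10\beta\le N/2$, and at least $40\beta$ indices are not open.

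Now let $z\in\Cs_T$ be light. For an unsaturated block, $y_k$ vanishes at every index that is not open. For a saturated block, \eqref{eq:light} and Lemma~\ref{lem:generic}(b) confine $y_k$ to a set of fewer than $\beta$ indices, independent of $z$. So $Hx=\pi(z)$ vanishes on a fixed set of at least $37\beta$ rows. Lemma~\ref{lem:generic}(b), now applied to $H$, yields $\dim\pi(\mathcal L)<\beta$. The codimension of $\mathcal L$ in $\Cs_T$ is therefore at least $\lfloor N/2\rfloor-\beta\ge48\beta$.
\end{proof}

The lower bound follows by comparing a factor with this subspace.

\begin{theorem}\label{thm:inertia}
Assume \eqref{eq:params}, and let $c=10^{-8}h$, an absolute constant. There is $\mu>0$, depending only on $\Gamma$ and $H$, with the following property. If $0<\delta\le\delta_0$ and $\hQ$ is a factor with
\begin{equation}\label{eq:budget}
\bigl(n_-(S_\delta-\hQ\hQ^*)+1\bigr)\nnz(\hQ)\le c\,nsr,
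\end{equation}
then at least $n/18$ eigenvalues of $\hQ^{-1}S_\delta\hQ^{-*}$ are at least $\mu\,\kappa_2(S_\delta)$.
\end{theorem}
\begin{proof}
Write $S=S_\delta$ and $q=n_-(S-\hQ\hQ^*)$. Since $\nnz(\hQ)\ge n$, we have $q\le\beta$. The matrix $S^{-1/2}\hQ$ has $q$ singular values above one, so there is a subspace $\mathcal A$ of codimension $q$ on which $\|S^{-1/2}\hQ a\|\le\|a\|$. A unit vector $u\perp\Cs$ satisfies $u^*Su\le K\delta^2$ by Proposition~\ref{prop:family}(a). The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:near}
\dist(\hQ a,\Cs)\le K\delta\|a\|,\qquad a\in\mathcal A.
\end{equation}
For every coordinate subspace $\mathcal V$, we also have
\begin{equation}\label{eq:angle}
\dist(v,\Cs\cap\mathcal V)\le K\dist(v,\Cs),\qquad v\in\mathcal V.
\end{equation}
Indeed, both distances are norms on $\mathcal V/(\Cs\cap\mathcal V)$, and there are finitely many such $\mathcal V$.

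Apply Lemma~\ref{lem:prefix} to an ordering in which $\hQ$ is lower triangular. The columns with index outside $T$ vanish on $T$. Among them, discard those with more than $\nnz(\hQ)/\beta$ non-zeros; there are at most $\beta$ of these. Divide the rest into at most $n/g+1$ groups of at most $g=600(q+1)$ columns. By \eqref{eq:budget}, the columns of one group together meet at most
\[
g\nnz(\hQ)/\beta\le3.6\cdot10^5c\,sr\le hsr/100
\]
rows.

For each group, take the vectors of $\mathcal A$ supported on that group, and let $\mathcal A'$ be the orthogonal sum of these spaces. Its codimension in $\{a:a_T=0\}$ is at most $\beta+q(n/g+1)\le3\beta$. If $a\in\mathcal A$ is supported on one group, then \eqref{eq:near} and \eqref{eq:angle} place $\hQ a$ within $K\delta\|a\|$ of a light vector in $\Cs_T$. Summing over the groups,
\begin{equation}\label{eq:nearL}
\dist(\hQ a,\mathcal L)\le K\delta\|a\|,\qquad a\in\mathcal A'.
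\end{equation}

By triangularity, $z_T=0$ implies $(\hQ^{-1}z)_T=0$. The space
\[
\mathcal Y=\{z\in\Cs_T:\ z\perp\mathcal L,\ \hQ^{-1}z\in\mathcal A'\}
\]
therefore has dimension at least $45\beta\ge n/18$. For $z\in\mathcal Y$, inequality \eqref{eq:nearL} reads $\|z\|\le K\delta\|\hQ^{-1}z\|$. On the other hand, Proposition~\ref{prop:family}(a) gives $S_0\preceq KS$. Since $z\in\range S_0$, it follows that $zz^*\preceq K\|z\|^2S$, that is, $z^*S^{-1}z\le K\|z\|^2$. Consequently
\[
z^*(\hQ\hQ^*)^{-1}z\ge\frac{z^*S^{-1}z}{K\delta^2},\qquad z\in\mathcal Y.
\]
The Courant--Fischer theorem and $\kappa_2(S)\le K\delta^{-2}$ complete the proof.
\end{proof}

\section{Preconditioners with a semi-definite correction}\label{sec:precond}

We now allow any factor and any Hermitian correction. Consider
\begin{equation}\label{eq:P}
P=\hQ(I+W)\hQ^*\succ0,\qquad m(P)=\nnz(\hQ)+n\rank W,
\end{equation}
where $m(P)$ is the storage of this representation, counted as in \cite{BA}. Let $\kappa(P^{-1}S)$ denote the ratio of the extreme eigenvalues of $P^{-1}S$.

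\begin{corollary}\label{cor:storage}
Let $0<\delta\le\delta_0$, and let $P$ have the form \eqref{eq:P}.
\begin{enumerate}
\item[(a)] If $\rank W\le n/36$ and $(n_-(W)+1)\nnz(\hQ)\le c\,nsr$, then at least $n/36$ eigenvalues of $P^{-1}S_\delta$ are at least $\mu\kappa_2(S_\delta)$ times the smallest one.
\item[(b)] If $\kappa(P^{-1}S_\delta)<\mu\kappa_2(S_\delta)$, then $m(P)\ge n\sqrt{csr}$. If also $W\succeq0$, then $m(P)\ge c\,nsr$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Rescale $\hQ$ so that $\lambda_{\min}(P^{-1}S_\delta)=1$. Then $S_\delta-\hQ\hQ^*\succeq\hQ W\hQ^*$, so Theorem~\ref{thm:inertia} applies. The quadratic forms of $P$ and $\hQ\hQ^*$ agree on a subspace of codimension at most $n/36$. At least $n/18-n/36$ of the large eigenvalues therefore remain.

(b) If $\rank W>n/36$, then $m(P)>n^2/36$ and both bounds hold. Otherwise (a) gives $(n_-(W)+1)\nnz(\hQ)>c\,nsr$, which settles the case $W\succeq0$. For general $W$, multiply the inequalities $m(P)\ge\nnz(\hQ)$ and $m(P)\ge n(n_-(W)+1)$.
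\end{proof}

If the error of $\hQ$ is positive semi-definite, then so are the spectral truncations and Nystr\"om approximations of the scaled error. All of these are covered by the case $W\succeq0$. The corollary also applies to the divergence. Keeping only the terms of the two extreme eigenvalues and minimising over their common scale gives $\DLD(S,P)\ge\log(\kappa(P^{-1}S)/4)$, and likewise for $\DLD(P,S)$. The storage bounds thus hold for small $\delta$ whenever either divergence stays bounded as $\delta\to0$.

\begin{example}
The BLD preconditioner of Proposition~\ref{prop:family} has storage $O(n(s+r))$. For $s=r$, this is optimal up to a constant among all preconditioners \eqref{eq:P} whose condition number stays bounded as $\delta\to0$. Requiring $W\succeq0$ raises the storage per row from $O(r)$ to $\Omega(r^2)$.

For $s$ of order $n^{1/3}$ and $r$ of order $n^{2/3}$, the matrix and its BLD preconditioner together occupy $O(n^{5/3})$ entries. Requiring $W\succeq0$ raises this to $\Omega(n^2)$, the cost of a dense Cholesky factor.
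\end{example}

The gain here comes from admitting negative eigenvalues. A truncated singular value decomposition of rank $2r$ selects the same directions in \eqref{eq:Etilde} as the BLD truncation.

\subsection{On the sharpness of the bounds}

No choice of matrix can make a semi-definite correction much more expensive than it is above.

\begin{proposition}\label{prop:upper}
Let $P=Q(I+W)Q^*\succ0$, with $Q$ lower triangular and $\rank W\le r$, where $1\le r\le n$.
\begin{enumerate}
\item[(a)] For every integer $b\ge1$, we can write $P=\hQ(I+\hat W)\hQ^*$ with $\hQ$ lower triangular, $\hat W\succeq0$, $\nnz(\hQ)\le b\nnz(Q)$ and $\rank\hat W\le r\lceil n/b\rceil$.
\item[(b)] Let $k=r(\lceil\log_2(n/r)\rceil+1)$. Then $P$ is a limit of HPD matrices $\hQ(I+\hat W)\hQ^*$ with $\hQ$ lower triangular, $\hat W\succeq0$, $\nnz(\hQ)\le(k+1)\nnz(Q)$ and $\rank\hat W\le k+r$.
\end{enumerate}
\end{proposition}
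\begin{proof}
Let $\mathcal U=\range W$, and let $\mathcal U_J$ be its projection onto the coordinates in an interval $J$. Note that $\nnz(QY)\le b\nnz(Q)$ whenever each row of $Y$ has at most $b$ non-zeros.

(a) Split the indices into $\lceil n/b\rceil$ intervals of length at most $b$, and let $\Pi$ be the orthogonal projector onto $\bigoplus_J\mathcal U_J$. Put $\theta=\min\{1,\lambda_{\min}(I+W)\}$. The matrix $I-(1-\theta)\Pi$ is block diagonal and HPD; let $Y$ be its Cholesky factor. Then
\[
I+W-YY^*=\Pi\bigl((1-\theta)I+W\bigr)\Pi\succeq0,
\]
and this matrix has rank at most $r\lceil n/b\rceil$. Take $\hQ=QY$.

(b) For $0\le l\le\lceil\log_2(n/r)\rceil$, split the indices into consecutive intervals of length $2^lr$, the last possibly shorter. For an interval $J$ at level $0$, choose an orthonormal basis of $\mathbb C^J\ominus\mathcal U_J$. For a higher interval with children $J'$ and $J''$, the latter possibly empty, choose one of $(\mathcal U_{J'}\oplus\mathcal U_{J''})\ominus\mathcal U_J$. Each interval contributes at most $r$ vectors, because $\dim\mathcal U_J\ge\dim\mathcal U_{J'}$. Together these vectors form an orthonormal basis of $\mathcal U^\perp$, as in \cite{Al}.

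Sort them by the left endpoint of their interval. At most $t$ of them belong to intervals inside $\{1,\dots,t\}$, and at most $k$ to intervals containing $t$. Hence at most $t+k$ have left endpoint at most $t$. After the first $k$ are removed, the $j$th remaining vector vanishes above row $j$. Padded with zero columns, the remaining vectors form a lower triangular matrix $Y$ with at most $k$ non-zeros per row. The matrix $F=I+W-YY^*$ is positive semi-definite of rank at most $k+r$. For small $\tau>0$, the matrix $\hQ=Q(Y+\tau I)$ is invertible, and $\hQ\hQ^*+QFQ^*\to P$ as $\tau\to0$.
\end{proof}

Multiplying either preconditioner by a small enough scalar gives $\hQ\hQ^*\preceq S$ and leaves the condition number unchanged. Applied to our example with rank $2r$ and $b=144r$, part (a) yields $O(nsr)$ non-zeros and a correction of rank at most $n/36$. Thus the threshold in Theorem~\ref{thm:inertia} is optimal up to a constant for semi-definite errors. By part (b), the storage bound $c\,nsr$ is optimal up to a factor $O(\log(n/r))$. The factors in (b) are nearly singular, and we use them only to establish this sharpness.

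\section{Convergence of PCG}\label{sec:pcg}

A large condition number need not slow PCG in exact arithmetic, because the large eigenvalues could coincide. We show that a small dense perturbation of $S_\delta$ makes such coincidences expensive.

We use two known facts. First, the largest ratio between the $S$-norms of the errors after $t$ and after $0$ steps of PCG, over all initial errors, is
\begin{equation}\label{eq:minmax}
\min_{\deg p\le t,\ p(0)=1}\ \max_i|p(\lambda_i(P^{-1}S))|;
\end{equation}
see \cite{Gr}. Second, a non-empty semialgebraic set $\mathcal Z$ satisfies $\dim(\overline{\mathcal Z}\setminus\mathcal Z)<\dim\mathcal Z$ \cite[Section 2.8]{BCR}.

\begin{theorem}\label{thm:pcg}
Let $n,s,r$ satisfy \eqref{eq:params}, and let $\varepsilon>0$. There are an HPD matrix $S$, in general dense, and a lower triangular $Q$ with $O(ns)$ non-zeros such that, in exact arithmetic:
\begin{enumerate}
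\item[(a)] one PCG step with the rank $2r$ BLD preconditioner multiplies the $S$-norm of every error by at most $\varepsilon$;
\item[(b)] for every $P$ of the form \eqref{eq:P} with $(n_-(W)+1)\nnz(\hQ)\le c\,nsr$, some initial error needs more than $n^2/(5184\,m(P))$ steps to have its $S$-norm halved.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $Q=Q_\delta$ and $S=S_\delta^{1/2}XS_\delta^{1/2}$, with $X$ Hermitian and $\|X-I\|\le\eta$. The parameters are chosen in the order $\eta$, $X$, $\delta$.

Preconditioning $S$ with the BLD preconditioner of $S_\delta$ gives eigenvalues in $[(1-\eta)^2,(1+\eta)^2]$. The divergence therefore tends to zero with $\eta$, uniformly in the other choices. The BLD preconditioner of $S$ has no larger divergence, so its preconditioned eigenvalues tend to one as well. Fixing $\eta$ small and using $p(\lambda)=1-\lambda$ in \eqref{eq:minmax} proves (a).

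Let $\ell=\lceil n/36\rceil$. Let $\mathcal Z$ be the set of pairs $(\delta,X')$, with $0<\delta\le\delta_0$ and $X'$ Hermitian, having the following property. For some $P$ of the form \eqref{eq:P} and some integer $1\le t\le\ell^2/(4m(P))$, there are $\ell$ eigenvalues of $P^{-1}S_\delta^{1/2}X'S_\delta^{1/2}$ that take at most $t$ distinct values. This set is semialgebraic.

Fix the pattern of $\hQ$, the inertia of $W$, the integer $t$ and the multiplicities $n_i$ among these $\ell$ eigenvalues; there are finitely many choices. Then $P$ depends on at most $2m$ real parameters, where $m=m(P)\ge t$. Hermitian matrices with such multiplicities form a set of dimension at most $n^2-\sum_i n_i^2+t\le n^2-\ell^2/t+t$. The matrix $X'$ is determined by $\delta$, $P$ and $P^{-1/2}S_\delta^{1/2}X'S_\delta^{1/2}P^{-1/2}$. Each piece of $\mathcal Z$ thus has dimension at most
\[
1+2m+n^2-\ell^2/t+t\le n^2.
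\]
It follows that $\{X':(0,X')\in\overline{\mathcal Z}\}$ has dimension less than $n^2$. We choose $X$ outside this set.

Suppose that (b) fails along a sequence $\delta\to0$. For each such $\delta$ there are a preconditioner $P$ as in (b), an integer $1\le t\le n^2/(5184\,m(P))\le\ell^2/(4m(P))$, and a polynomial $p(\lambda)=\prod_i(1-\lambda/z_i)$ of degree at most $t$ with $|p|\le1/2$ on the spectrum of $P^{-1}S$. The bound on $t$ forces $\rank W\le n/36$. Scale $P$ so that the smallest eigenvalue is $1$. By Corollary~\ref{cor:storage}(a) and $\|X-I\|\le1/4$, the $\ell$ largest eigenvalues tend to infinity.

Some root has modulus at most $2t$, since otherwise $|p(1)|>(1-1/(2t))^t\ge1/2$. The factor of $p$ belonging to this root tends to infinity at each of the $\ell$ largest eigenvalues. As $t\le n$, the smallest factor at such an eigenvalue $\lambda$ tends to zero, so $\lambda/z_i\to1$ for a suitably chosen root. Group these eigenvalues by their roots and replace each by the least member of its group, keeping the eigenvectors. This gives a matrix $S'$ with $(1-o(1))S\preceq S'\preceq S$. Then $X'=S_\delta^{-1/2}S'S_\delta^{-1/2}$ tends to $X$ while $(\delta,X')\in\mathcal Z$, contradicting the choice of $X$.
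\end{proof}

In particular, on this matrix a preconditioner with $W\succeq0$ either occupies $\Omega(nsr)$ entries, or its storage times its worst-case iteration count is $\Omega(n^2)$.

\section{Reordering and the rank of the error}\label{sec:rank}

We turn to the second proposal in \cite{BA}, which is to minimise $\rank E$ over orderings. In this section $S$ is real and $Q$ is its IC(0) factor. Recall that an ordering of a graph is a \emph{perfect elimination ordering} if the later neighbours of every vertex are pairwise adjacent. Such an ordering creates no fill, and one exists exactly when the graph is chordal \cite{VA}.

\begin{definition}
The chordal vertex deletion number $\tau(\mathcal G)$ of a graph $\mathcal G$ is the least number of vertices whose removal leaves a chordal graph.
\end{definition}

Place such a set of vertices last, after a perfect elimination ordering of the others. If IC(0) does not break down, its error is confined to the last $\tau(\mathcal G)$ rows and columns, so
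\begin{equation}\label{eq:2tau}
\rank E\le2\tau(\mathcal G).
\end{equation}
For generic entries, no ordering improves on this bound by more than a factor of two.

\begin{theorem}\label{thm:rank}
For almost every real positive definite $S$ with graph $\mathcal G$, the following holds in every ordering for which the IC(0) factor $Q$ exists. There is a set $Z$ of at most $\rank E$ vertices such that the ordering restricts to a perfect elimination ordering of $\mathcal G-Z$. Consequently $\rank E\ge\tau(\mathcal G)$, and some reordering of $S$ has a complete Cholesky factor with at most $\nnz(Q)+n\rank E$ non-zeros.
\end{theorem}
\begin{proof}
Fix one of the finitely many orderings. The matrix $S$ is the restriction of $QQ^\top$ to the pattern of $\mathcal G$ and the diagonal. This is a smooth map between spaces of equal dimension, so it sends null sets to null sets. We may therefore assume that the entries of $Q$ on its pattern are algebraically independent.

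For distinct non-adjacent $i,j$ we have $E_{ij}=-\sum_kQ_{ik}Q_{jk}$, and the other entries of $E$ vanish. By algebraic independence, this polynomial matrix function attains its maximal rank at $Q$. Each of its partial derivatives $\dot E$ therefore satisfies
\begin{equation}\label{eq:tangent}
x^\top\dot Ex=0,\qquad x\in\ker E.
\end{equation}
Otherwise, the determinant of its compression to $\range E\oplus\operatorname{span}\{x\}$ would have a non-zero derivative, and the rank would be larger nearby.

Call $(k;i,j)$ a \emph{violation} if $i$ and $j$ are distinct, non-adjacent, later neighbours of $k$. The derivative of $E$ with respect to an off-diagonal entry $Q_{ik}$ is
\[
-\bigl(e_iv_{ik}^\top+v_{ik}e_i^\top\bigr),\qquad
v_{ik}=\sum_{j:\ (k;i,j)\text{ is a violation}}Q_{jk}e_j.
\]
By \eqref{eq:tangent}, the product of the linear forms $x_i$ and $v_{ik}^\top x$ vanishes on $\ker E$, so one of the two forms does. Thus $e_i\in\range E$ or $v_{ik}\in\range E$.

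Let $X=\{i:e_i\in\range E\}$. Let $Y$ be the set of vertices $k$ having a violation $(k;i,j)$ with $i,j\notin X$. For each $k\in Y$, choose one such violation and let $w_k$ be $v_{ik}$ with its coordinates in $X$ set to zero. Then $w_k\in\range E$ and $w_k\ne0$.

We claim that the vectors $w_k$ are linearly independent. Suppose that one of them lies in the span of the others. That span is defined by linear equations with coefficients in the field generated by the columns of $Q$ other than column $k$. The non-zero entries of $w_k$ are algebraically independent over this field, so the span contains $e_j$ for every $j$ in the support of $w_k$. But then $j\in X$, which is a contradiction.

Hence $|X|+|Y|\le\rank E$. The set $Z=X\cup Y$ meets every violation, which proves the first claim. After $Z$ is moved to the end of the ordering, all fill lies in the last $|Z|$ rows, which proves the last one.
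\end{proof}

The BLD preconditioner equals $S$ exactly when its rank is at least $\rank E$. For generic entries, Theorem~\ref{thm:rank} shows that exact compensation of IC(0) never uses less storage than the best complete factorisation.

\begin{example}
Both constants are sharp. For a disjoint union of $t$ four-cycles, $\tau=t$, and each cycle contributes a non-zero symmetric block with zero diagonal to $E$. Hence $\rank E\ge2t$, matching \eqref{eq:2tau}. For the complete bipartite graph $K_{t,t}$, $\tau=t-1$, and ordering one side first gives $\rank E\le t$.

A chordal subgraph of the $k\times k$ five-point grid is a forest. The grid has $(k-1)^2$ independent cycles, and deleting a vertex lowers this number by at most three. For almost every five-point matrix, every ordering in which IC(0) exists thus has $\rank E\ge(k-1)^2/3$, which is about $n/3$.
\end{example}

\begin{remark}
Theorem~\ref{thm:rank} has no counterpart for numerical rank. For fixed small $\delta$, the spectral bounds in Proposition~\ref{prop:family}(c) and Corollary~\ref{cor:storage} persist, with slightly different constants, when the non-zero entries of $S_\delta$ are perturbed a little. The separation between $n^{5/3}$ and $n^2$ therefore occurs on an open set of matrices with that graph.
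\end{remark}

\section{Summary \& outlook}\label{sec:summary}

We have bounded what can be gained from the two changes to the factor proposed in \cite{BA}. Removing $r$ negative eigenvalues from the error, while keeping its numerical rank a small fraction of $n$, can multiply the size of the factor by order $r$. This happens for IC(0) factors of sparse matrices, whichever ordering is used for the new factor. For generic entries and barring breakdown, the least exact rank of the IC(0) error over all orderings lies between $\tau(\mathcal G)$ and $2\tau(\mathcal G)$.

Several questions remain. We have not estimated the constant $\mu$ in Theorem~\ref{thm:inertia}, so we do not know whether the separation already appears when $\kappa_2(S)$ is polynomial in $n$. The bound $nsr/(q+1)$ has the right order at $q=0$ and at $q$ of order $r$, but it may be improvable in between. Theorem~\ref{thm:pcg} uses a dense perturbation, and a version for sparse matrices would need a different argument. Finally, Theorem~\ref{thm:rank} is proved only for zero fill, and it would be useful to know whether it extends to level-based and threshold-based dropping.

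\end{document}
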